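# How Much of the Least Squares Bias Can Predictor Groups Remove? Limits of Groupwise OLS without the Linearity Condition

Claude

*Autonomous unpublished manuscript*

**Summary.** Groupwise Ordinary Least Squares (gOLS), the inner level of structured OLS, needs the least squares vector to be correct only up to one scale factor per predictor group. It is therefore less exposed than OLS to failures of the linearity condition, and we ask how much less. For $g$ groups, each with at least $q\ge2$ predictors, we first characterize the predictor distributions that make gOLS unbiased for every regression. We then compare the squared biases of gOLS and OLS in single-index regressions, averaged over a uniformly distributed standardized index. The comparison is governed by an explicit number $\tau\in[0,1/2)$ computed from the predictor covariance. For every distribution with that covariance and every 1-Lipschitz link, gOLS retains at least a fraction $\tau$ of the squared bias of OLS, up to an additive $10(\kappa g^2/q)^{1/4}$, where $\kappa$ is a between-group condition number. Mixtures of two normal distributions show that $\tau$ cannot be improved. For polynomial links and predictors with enough moments, the additive term can be replaced by a factor that depends only on $\kappa$ and the degree.

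**Key words:** Elliptical distribution; Groupwise dimension reduction; Linearity condition; Ordinary least squares; Relative gain array.

## 1. Introduction

*Ordinary Least Squares* (OLS) is the simplest tool of *Sufficient Dimension Reduction*. If $E(Y|X)=\ell(\beta^TX)$ and $E(X|\beta^TX)$ is linear, the OLS vector is proportional to $\beta$ whatever the link $\ell$ (Li and Duan, 1989). Requiring this linearity condition for every $\beta$ amounts to requiring an elliptical $X$ (Eaton, 1986).

When predictors come in known groups, one seeks separate composite predictors for the groups (Li, Li, and Zhu, 2010; Guo et al., 2015). Liu, Chiaromonte, and Li (2017) obtain them by cutting the OLS vector into its group components. This is *groupwise OLS* (gOLS), and their *structured OLS* (sOLS) applies it within each subpopulation. They assume a linearity condition, and they emphasize that the groups may be correlated.

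Their construction has a side effect. An error in the OLS vector that only rescales its group components leaves gOLS unchanged. Grouping thus removes part of the bias caused by non-elliptical predictors, and in some cases all of it. *How large a part can it remove when the groups are correlated?*

We have not found this question in the literature. Existing results bound the bias of ungrouped least squares from above (Duan and Li, 1991; Goldstein and Wei, 2019). Others give conditions under which linearity nearly holds for most directions (Hall and Li, 1993; Steinberger and Leeb, 2018), or construct estimators that avoid it (Li and Dong, 2009). The closest result is Eaton's theorem, which concerns one group and exact unbiasedness.

We extend Eaton's theorem to groups, and then go beyond exact unbiasedness to lower bounds that need no symmetry, independence or concentration of the predictors. For example, take two large groups of equal size whose canonical correlations all equal $\rho$. The smallest fraction of a non-vanishing mean squared bias that gOLS can retain under a 1-Lipschitz link is asymptotically $\rho^2/(1+\rho^2)$.

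Section 2 states the results, Section 3 gives examples, and Section 4 discusses their scope. All proofs are in Section 5.

## 2. The Bias of Groupwise Ordinary Least Squares

### 2.1. *Two Measures of Bias*

We work at the population level, within one subpopulation. The coordinates of $X\in\mathbb R^p$ are partitioned into $g\ge2$ groups of sizes $p_1,\dots,p_g$, with coordinate projections $P_1,\dots,P_g$. We assume throughout:

**C.1** (moments) $E(X)=0$, and $\Sigma=\operatorname{var}(X)$ is finite and nonsingular.

**C.2** (group sizes) $q=\min_i p_i\ge2$.

A subspace *conforms* to the groups if it is a direct sum of subspaces of the ranges of the $P_i$. The smallest conforming subspace containing $\beta$ is its direct-sum envelope
$$\mathcal E(\beta)=\operatorname{span}(P_1\beta,\dots,P_g\beta).$$
With $b=\Sigma^{-1}\operatorname{cov}(X,Y)$, gOLS estimates $\mathcal E(b)$ (Liu et al., 2017, Theorem 2).

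Single-index regressions $E(Y|X)=\ell(\beta^TX)$ are the natural setting for a comparison, because both methods are designed to handle them. In these regressions
$$b=b(\beta)=\Sigma^{-1}E\{X\ell(\beta^TX)\}.$$
OLS is unbiased if $b\in\operatorname{span}(\beta)$, and gOLS is unbiased if $b\in\mathcal E(\beta)$.

DEFINITION 1. *Let $\Sigma^{1/2}\beta$ be uniform on the unit sphere. The mean squared biases of OLS and gOLS are*
$$B_O=E_\beta\min_{v\in\operatorname{span}(\beta)}(b-v)^T\Sigma(b-v),\qquad 
B_G=E_\beta\min_{v\in\mathcal E(\beta)}(b-v)^T\Sigma(b-v).$$

Thus $B_O$ is the variance of the fitted predictor $b^TX$ left unexplained by the true index, and $B_G$ is the variance left unexplained by the $g$ true composite predictors. Clearly $B_G\le B_O$.

### 2.2. *A Coupling Index*

Let $\Omega=\Sigma^{-1}$, and use subscripts for blocks. Define the symmetric $g\times g$ matrix
$$\Phi_{ij}=\operatorname{tr}(\Sigma_{ij}\Omega_{ji}).$$
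This is a block version of the relative gain array of control theory (Bristol, 1966). As in Fiedler's (1961) inequality for the entrywise product of $\Sigma$ and $\Sigma^{-1}$, the smallest eigenvalue of $\operatorname{diag}(p_1,\dots,p_g)^{-1}\Phi$ is 1.

DEFINITION 2. *Let $\varphi$ be the second smallest eigenvalue of $\operatorname{diag}(p_1,\dots,p_g)^{-1}\Phi$, counting multiplicity. The coupling index of the groups is*
$$\tau=\tfrac12\,(1-1/\varphi).$$

Join groups $i$ and $j$ when $\Sigma_{ij}\ne0$, and call the connected components of this graph *clusters*. Lemma 1 in Section 5 shows that $0\le\tau<1/2$, and that $\tau>0$ exactly when there is a single cluster.

We also need the matrix $R$ with blocks
$$R_{ij}=\Omega_{ii}^{-1/2}\Omega_{ij}\Omega_{jj}^{-1/2}.$$
Let $\mu_-\le1\le\mu_+$ be its extreme eigenvalues, and put $\kappa=\mu_+/\mu_-$. Neither $\tau$ nor $\kappa$ changes under invertible linear transformations within groups, so within-group collinearity plays no role.

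### 2.3. *When Grouping Removes All the Bias*

THEOREM 1. *Under C.1 and C.2, the following are equivalent.*

*(i) $b(\beta)\in\mathcal E(\beta)$ for all $\beta\in\mathbb R^p$ and for both links $\ell=\sin$ and $\ell=\cos$.*

*(ii) $E(X|P_{\mathcal F}X)$ is linear for every conforming subspace $\mathcal F$.*

*(iii) The characteristic function of $X$ depends on its argument $t$ only through the quadratic forms $t_C^T\Sigma_{CC}t_C$, one for each cluster $C$.*

*In that case $b\in\mathcal F$ whenever $\mathcal F$ is conforming, $E(Y^2)<\infty$ and $E(Y|X)=E(Y|P_{\mathcal F}X)$.*

Uncorrelated groups may therefore have separate, arbitrarily dependent radial scales. Correlated groups may not. If there is a single cluster, however weak its correlations, gOLS is unbiased for all regressions only when $X$ is elliptical.

### 2.4. *How Much Grouping Can Remove*

Theorem 1 does not distinguish weak from strong correlation. Our main result does.

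THEOREM 2. *Under C.1 and C.2, if $\ell$ is Lipschitz with constant $L$, then*
$$B_G\ \ge\ \tau B_O-10L^2\left(\kappa g^2/q\right)^{1/4}.$$

Consider a sequence of problems with $L$ bounded, $\tau$ bounded away from 0, and $\kappa g^2/q\to0$. Then $B_G\to0$ if and only if $B_O\to0$. In this regime, an appeal to approximate linearity in high dimension can justify gOLS only where it already justifies OLS.

For small groups or small $\tau$, the additive term dominates. For polynomial links it can be removed, with no restriction on the number of groups and none on their sizes beyond C.2.

THEOREM 3. *Under C.1 and C.2, if $\ell$ is a polynomial of degree at most $m$, where $m\ge1$, and $E|X|^{m+1}<\infty$, then*
$$B_G\ \ge\ \frac{\tau}{2\kappa^4(m+1)^7}\,B_O .$$

The next result matches both bounds.

THEOREM 4. *There are absolute constants $c_0,C_0>0$ such that the following hold for every positive definite $\Sigma$ and every partition satisfying C.2.*

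*(a) For $\ell=\sin$, some mixture of two centered normal distributions with overall covariance $\Sigma$ has*
$$B_G\le(\tau+C_0p^{-1/2})B_O\qquad\text{and}\qquad B_O\ge c_0\,q/(\kappa p).$$

*(b) For $\ell(u)=u^3$, the infimum of $B_G/B_O$ over such mixtures with $B_O>0$ is at most $(1+2/p)\tau$.*

If $p\to\infty$ with $p/q$ and $\kappa$ bounded, the additive term in Theorem 2 vanishes, while the bias $B_O$ in part (a) does not. Hence $\tau$ is the exact constant in Theorem 2. By Theorem 3 and part (b), the smallest retained fraction over links of degree at most $m$, for $m\ge3$, is of order $\tau$ in every dimension, up to factors depending only on $m$ and $\kappa$.

## 3. Examples

*Two groups.* Let $\rho_1,\rho_2,\dots$ be the canonical correlations between the groups, and let $\Lambda=\sum_l\rho_l^2/(1-\rho_l^2)$ be their Lawley–Hotelling trace. Then $\Phi_{ii}=p_i+\Lambda$ and $\Phi_{12}=-\Lambda$, so
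$$\varphi=1+(p_1^{-1}+p_2^{-1})\Lambda .$$
If $p_1=p_2$ and all $\rho_l=\rho$, this gives $\tau=\rho^2/(1+\rho^2)$. With large groups, grouping can remove up to about 92% of a non-vanishing mean squared bias at $\rho=0.3$, and up to about 61% at $\rho=0.8$.

*A chain of groups.* Let all groups have size $q$, with $\Sigma_{ij}=\rho^{|i-j|}I_q$ and $0<\rho<1$. Then $\Omega$ is block tridiagonal, and $\Phi/q$ is the identity plus $\rho^2/(1-\rho^2)$ times the Laplacian of a path. Hence
$$\varphi=1+\frac{2\rho^2}{1-\rho^2}\{1-\cos(\pi/g)\},$$
while $\kappa$ is bounded in terms of $\rho$ alone. For fixed $\rho$ and a cubic link, Theorems 3 and 4 show that the smallest retained fraction is of order $g^{-2}$, uniformly in $q\ge2$. A long chain can be forgiving even when neighboring groups are strongly correlated.

*Unlabeled subpopulations.* The distributions in Theorem 4 arise when two normal subpopulations with different covariances are pooled. If their labels were used, as in sOLS, the bias would be zero in each. Theorems 2 and 3 thus limit how far partitioning the predictors can substitute for partitioning the units.

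## 4. Discussion

Correlation among groups does not bias gOLS when linearity holds. When linearity fails, it limits the protection that grouping can offer, and $\tau$ measures this limit. Computing $\tau$ requires only the predictor covariance. For sOLS, the results apply separately in each subpopulation.

The results have three limitations. First, Theorems 2–4 concern population bias averaged over single-index directions, and say nothing about sampling error or a particular $\beta$. Second, the additive term in Theorem 2 decays slowly, and we do not claim that it, or the powers of $\kappa$ and $m+1$ in Theorem 3, are optimal. Third, the links in Theorem 1(i) involve interactions across groups, so necessity is not asserted for the smaller class of additive regressions.

## 5. Supplementary Materials: Proofs

### 5.1. *Preliminaries*

Put $Z=\Sigma^{-1/2}X$ and $x=\Sigma^{1/2}\beta$. For $a\in\mathbb R^g$, let
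$$D_a=\sum_i a_iP_i,\qquad M_a=\Sigma^{1/2}D_a\Sigma^{-1/2}=A_a+K_a,$$
with $A_a$ symmetric and $K_a$ skew-symmetric. Then $\Sigma^{1/2}\mathcal E(\beta)$ is the space
$$U(x)=\{M_ax:a\in\mathbb R^g\},$$
which contains $x$.

Let $\tilde\ell$ be an antiderivative of $\ell$, and set $F(x)=E\tilde\ell(x^TZ)$. Then $\nabla F(x)=E\{Z\ell(x^TZ)\}=\Sigma^{1/2}b$. On the unit sphere, write $v=(I-xx^T)\nabla F$ for the spherical gradient of $F$. With $x$ uniform,
$$B_O=E|v|^2,\qquad B_G=E\operatorname{dist}^2\{v,U(x)\}.\tag{1}$$
We use the standard identities
$$E|Sx|^2=\frac{\|S\|_F^2}{p},\qquad \operatorname{var}(x^TSx)=\frac{2\|S_0\|_F^2}{p(p+2)},\tag{2}$$
where $S_0$ is the traceless symmetric part of $S$.

Let $T=\Sigma^{-1/2}\operatorname{diag}(\Omega_{11}^{-1/2},\dots,\Omega_{gg}^{-1/2})$, so that $T^TT=R$ and $M_a=T^{-T}D_aT^T$. Each column block $T_i$ has orthonormal columns. Write
$$y_i=T_i^Tx,\qquad\nabla_i=T_i^T\nabla .$$
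The $i$th block of $T^TM_ax$ is $a_iy_i$.

LEMMA 1. *Let $\bar a=p^{-1}\sum_ip_ia_i$.*

*(a) $\|M_a\|_F^2\ge\sum_ip_ia_i^2$, and $\|K_a\|_F^2<\|M_a\|_F^2/2$ for $a\neq0$. Moreover,*
$$\tau=\min\{\|K_a\|_F^2/\|M_a\|_F^2:\ a\ne0,\ \bar a=0\}.$$

*(b) $\|M_a\|_{op}^2\le(\kappa/q)\|M_a\|_F^2$.*

*(c) $\sum_{i<j}\|R_{ij}\|_F^2(a_i-a_j)^2\ge2\mu_-^2\tau\sum_ip_i(a_i-\bar a)^2$.*

*(d) $\tau>0$ if and only if there is a single cluster.*

*Proof.* We have
$$\|A_a\|_F^2+\|K_a\|_F^2=\operatorname{tr}(D_a\Sigma D_a\Omega)=a^T\Phi a,$$
$$\|A_a\|_F^2-\|K_a\|_F^2=\operatorname{tr}(M_a^2)=\sum_ip_ia_i^2 .$$
The $i$th row of $\Phi$ sums to $p_i$. Hence the constant vector is an eigenvector of $\operatorname{diag}(p_i)^{-1}\Phi$ for its smallest eigenvalue, 1. The variational formula for $\varphi$ gives (a).

For (b), note that $\|M_a\|_{op}^2\le\kappa\max_ia_i^2\le(\kappa/q)\sum_ip_ia_i^2$.

The left side of (c) equals $\frac12\|D_aR-RD_a\|_F^2$. Since $2K_a=T^{-T}(D_aR-RD_a)T^{-1}$, this is at least $2\mu_-^2\|K_a\|_F^2$. Centering $a$ does not change $K_a$, so (a) gives (c).

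Finally, $K_a=0$ exactly when $D_a$ commutes with $\Sigma$, that is, when $a$ is constant on clusters. This gives (d). ∎

Theorems 1 and 3 rest on the equality of mixed partial derivatives, in the spirit of the bracket arguments of Frobenius and of Hörmander (1967). Let $W_i=W_i(x)$ be the matrix of the map
$$u\mapsto y_i\wedge u=(y_{is}u_t-y_{it}u_s)_{s<t},$$
so that $W_iy_i=0$.

LEMMA 2. *Suppose that on an open set $f$ is $C^2$ and $\nabla_if=h_iy_i+r_i$, with $h_i$ scalar and $h_i,r_i$ of class $C^1$. For $i\ne j$, let $(N_{ij})_{st}=\partial_{is}r_{jt}-\partial_{jt}r_{is}$, where $\partial_{is}$ is the $s$th component of $\nabla_i$. Then*
$$(h_i-h_j)\,W_iR_{ij}W_j^T=W_iN_{ij}W_j^T.\tag{3}$$

*Proof.* Since $\partial_{jt}y_{is}=\partial_{is}y_{jt}=(R_{ij})_{st}$, equating mixed derivatives of $f$ gives
$$(h_i-h_j)R_{ij}+y_i(\nabla_jh_i)^T-(\nabla_ih_j)y_j^T=N_{ij}.$$
Multiply by $W_i$ on the left and by $W_j^T$ on the right. ∎

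### 5.2. *Proof of Theorem 1*

Assume (iii). Then the law of $Z$ is invariant under separate orthogonal transformations of its clusters. If $\mathcal F$ is conforming, the orthogonal projection $\Pi$ onto $\Sigma^{1/2}\mathcal F$ is block diagonal across clusters. Hence $(2\Pi-I)Z$ has the law of $Z$, and $E(Z|\Pi Z)=\Pi Z$. This proves (ii).

Under (ii), $E(X|P_{\mathcal F}X)$ is the linear regression of $X$ on $P_{\mathcal F}X$, so it takes values in $\Sigma\mathcal F$. If $E(Y|X)=E(Y|P_{\mathcal F}X)$, then
$$\Sigma b=E\{E(X|P_{\mathcal F}X)\,Y\}\in\Sigma\mathcal F.$$
This proves the final assertion, and (i) follows on taking $\mathcal F=\mathcal E(\beta)$.

Now assume (i), and let $f$ be the characteristic function of $Z$, which is $C^2$. By (i), $\nabla f(x)$ lies in the complex span of $U(x)$. On the dense open set where all $y_i\ne0$, we therefore have $\nabla_if=h_iy_i$, with $h_i=y_i^T\nabla_if/|y_i|^2$ of class $C^1$. Lemma 2 gives
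$$(h_i-h_j)W_iR_{ij}W_j^T=0 .$$

If $R_{ij}\ne0$, the polynomial matrix $W_iR_{ij}W_j^T$ is not identically zero. To see this, choose $u,u'$ with $u^TR_{ij}u'\ne0$. By C.2 and the invertibility of $T$, we can choose $x$ so that $y_i\perp u$ and $y_j\perp u'$ are both nonzero. The row spaces of $W_i$ and $W_j$ are then $y_i^\perp\ni u$ and $y_j^\perp\ni u'$.

Thus $h_i=h_j$ on a dense open set whenever $R_{ij}\ne0$. The nonzero blocks of $R$ define the same clusters as those of $\Sigma$, since a matrix and its inverse have the same block diagonal decompositions. Also, $T$ is block diagonal across clusters. It follows that, for each cluster $C$, the gradient of $f$ in $x_C$ is parallel to $x_C$ on a dense set.

By continuity, every derivative of $f$ along a rotation of $x_C$ vanishes everywhere. Hence $f$ depends only on the norms $|x_C|$, which is (iii). ∎

### 5.3. *Proof of Theorem 2*

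The idea is that, in high dimension, $v$ is nearly orthogonal to each rotation field $K_ax$. It can then align with $M_ax$ only through $A_ax$, which carries at most a share $1-\tau$ of the squared norm.

By scaling, take $L=1$. Put $\eta=\kappa/q$ and $\epsilon=g\sqrt\eta$. For unit vectors $u$ and $x$,
$$|u^T\nabla F(x)|=|\operatorname{cov}\{u^TZ,\ell(x^TZ)\}|\le1,$$
$$|u^T\{\nabla F(x)-\nabla F(x')\}|\le E\{|u^TZ|\,|(x-x')^TZ|\}\le|x-x'| .$$
So $|v|\le1$, $B_O\le1$, and $\nabla F$ is 1-Lipschitz. We may assume $\epsilon\le1$, since otherwise the claim is trivial.

Choose a basis $M_0=I,M_1,\dots,M_{g-1}$ of $\{M_a\}$ with $\operatorname{tr}(M_\alpha^TM_\gamma)=p\delta_{\alpha\gamma}$, and write $M_\alpha=A_\alpha+K_\alpha$. The $M_\alpha$ with $\alpha\ge1$ are traceless. Lemma 1 gives $\|M_\alpha\|_{op}^2\le\eta p$ and $\|K_\alpha\|_F^2\le p/2$.

*Step 1: rotation fields.* Fix $K=K_\alpha$. Let $\mathcal D=(Kx)^T\nabla$ and $k_\alpha=\mathcal DF=(Kx)^Tv$. The function $k_\alpha$ is Lipschitz on the sphere, and almost everywhere
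$$|\mathcal Dk_\alpha|\le|K^2x|+|Kx|^2\le2|K^2x| .$$
By (2), $E(\mathcal Dk_\alpha)^2\le4\|K\|_{op}^2\|K\|_F^2/p\le2\eta p$.

The Poincaré inequality on the sphere gives $\operatorname{var}(F)\le B_O/(p-1)$. Since the flow of $\mathcal D$ preserves the uniform law, integration by parts yields
$$Ek_\alpha^2=-E\{(F-EF)\,\mathcal Dk_\alpha\}\le\left(\frac{2\eta p}{p-1}\right)^{1/2}\le2\sqrt\eta .$$
Hence $k=(k_1,\dots,k_{g-1})^T$ satisfies $E|k|^2\le2\epsilon$.

*Step 2: Gram matrices.* Let $\mathbf M=(M_0x,\dots,M_{g-1}x)$ and $\mathbf A=(A_1x,\dots,A_{g-1}x)$. Then $E(\mathbf M^T\mathbf M)=I$, and Lemma 1(a) gives $E(\mathbf A^T\mathbf A)\preceq(1-\tau)I$.

Each entry of either Gram matrix has the form $x^TSx$ with $\|S\|_F^2\le\eta p^2$, so by (2) its variance is at most $2\eta$. Let $\delta$ and $\delta'$ be the operator-norm deviations of $\mathbf M^T\mathbf M$ and $\mathbf A^T\mathbf A$ from their means. Bounding them by Frobenius norms gives $E\delta\le\sqrt2\,\epsilon$ and $E\delta'\le\sqrt2\,\epsilon$.

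*Step 3: projection.* Let $\Pi$ project onto $U(x)$, the column space of $\mathbf M$. Since $|v|\le1$ and $x^Tv=0$,
$$|\Pi v|^2\le\delta+|\mathbf M^Tv|^2=\delta+|\mathbf A^Tv+k|^2,\qquad 
|\mathbf A^Tv|^2\le(1-\tau)|v|^2+\delta' .$$
Minkowski's inequality, with $B_O\le1$ and $\epsilon\le1$, gives
$$E|\Pi v|^2\le\sqrt2\,\epsilon+\Big[\{(1-\tau)B_O+\sqrt2\,\epsilon\}^{1/2}+(2\epsilon)^{1/2}\Big]^2\le(1-\tau)B_O+10\sqrt\epsilon .$$
By (1), $B_G=B_O-E|\Pi v|^2$, and the theorem follows. ∎

### 5.4. *Proof of Theorem 3*

We may assume $\tau>0$. We use the Fischer inner product on polynomials, in which distinct monomials are orthogonal and $\|x^\alpha\|^2=\alpha!$. For arrays of polynomials, squared norms are summed over entries. We need four known facts.

- The inner product is rotation invariant, and differentiation along $u$ is adjoint to multiplication by $u^Tx$.
- If $f$ is homogeneous of degree $k$, then $\|\nabla f\|^2=k\|f\|^2$.
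- For homogeneous $f$ and $h$, Bombieri's inequality states that $\|fh\|\ge\|f\|\,\|h\|$ (Beauzamy et al., 1990).
- On harmonic homogeneous polynomials of a given degree, the Fischer norm is proportional to the $L^2$ norm on the sphere (Axler, Bourdon, and Ramey, 2001, Chapter 5).

Adjointness and $\partial_{is}y_{it}=\delta_{st}$ give, for a scalar polynomial $h$ and an $\mathbb R^{p_i}$-valued polynomial $u$,
$$\|y_ih\|^2=p_i\|h\|^2+\|\nabla_ih\|^2,\tag{4}$$
$$\|W_iu\|^2=(p_i-1)\|u\|^2+\|\nabla_iu\|^2-\|\operatorname{div}_iu\|^2,\tag{5}$$
where $\operatorname{div}_iu=\sum_s\partial_{is}u_s$. To obtain (5), expand its left side as $\sum_{s,t}\{\|y_{is}u_t\|^2-\langle y_{is}u_t,y_{it}u_s\rangle\}$. Then use (4) and
$$\langle y_{is}u_t,y_{it}u_s\rangle=\delta_{st}\|u_s\|^2+\langle\partial_{it}u_t,\partial_{is}u_s\rangle .$$

LEMMA 3. *If $f$ is harmonic and homogeneous of degree $k\ge1$, then*
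$$J(f):=\sum_i\frac{\|W_i\nabla_if\|^2}{p_i-1}\ \ge\ \frac{\tau\mu_-^3}{\kappa k^4}\;k\|f\|^2 .$$
*The same inequality holds with $L^2$ norms on the sphere.*

*Proof.* For $k=1$, (5) gives $J(f)=\sum_i\|\nabla_if\|^2\ge\mu_-\|f\|^2$, which suffices.

Let $k\ge2$. Project $\nabla_if$ orthogonally onto the fields $hy_i$ with $h$ homogeneous of degree $k-2$. This gives $\nabla_if=h_iy_i+r_i$ with $\operatorname{div}_ir_i=0$. Since $W_i\nabla_if=W_ir_i$, (5) implies
$$\sum_i\|r_i\|^2\le J(f).\tag{6}$$

We now take norms in (3). Each entry of $W_iR_{ij}W_j^T$ has the form $y_i^TSy_j$, and
$$\|y_i^TSy_j\|^2=\|S\|_F^2+\operatorname{tr}\{(SR_{ij}^T)^2\}\ge(1-\|R_{ij}\|_{op}^2)\|S\|_F^2\ge\mu_-\|S\|_F^2 .$$
The last step holds because $1-\|R_{ij}\|_{op}$ is an eigenvalue of a principal submatrix of $R$.

For $u\in\mathbb R^{p_i}$ we have $\sum_s|e_s\wedge u|^2=(p_i-1)|u|^2$. Hence the values $\|S\|_F^2$ add up, over all entries, to $(p_i-1)(p_j-1)\|R_{ij}\|_F^2$. By Bombieri's inequality, the left side of (3) has squared norm at least
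$$\mu_-(p_i-1)(p_j-1)\|R_{ij}\|_F^2\,\|h_i-h_j\|^2 .$$
Since $N_{ij}$ has degree $k-2$, two applications of (5) bound the squared norm of the right side by
$$(p_i+k-2)(p_j+k-3)\|N_{ij}\|^2\le k^2(p_i-1)(p_j-1)\|N_{ij}\|^2 .$$
Also, by (6),
$$\sum_{i<j}\|N_{ij}\|^2\le2\sum_{i,j}\|\nabla_jr_i\|^2\le2\mu_+kJ(f).$$
Together these give
$$\sum_{i<j}\|R_{ij}\|_F^2\|h_i-h_j\|^2\le2\kappa k^3J(f).$$
Put $\bar h=p^{-1}\sum_ip_ih_i$. Applying Lemma 1(c) to the coefficients of each monomial, we get
$$\sum_ip_i\|h_i-\bar h\|^2\le\frac{\kappa k^3}{\mu_-^2\tau}J(f).\tag{7}$$

Harmonicity gives $\langle\nabla f,x\bar h\rangle=\langle\Delta f,\bar h\rangle=0$, so $k\|f\|^2\le\|\nabla f-x\bar h\|^2$. Multiplying this field by $T^T$ and using the orthogonality of $r_i$ and $y_i(h_i-\bar h)$,
$$\mu_-k\|f\|^2\le\sum_i\{\|r_i\|^2+\|y_i(h_i-\bar h)\|^2\}\le J(f)+\frac k2\sum_ip_i\|h_i-\bar h\|^2 .$$
Here we used (4), (6) and $p_i+k-2\le kp_i/2$. By (7) and $\tau<1/2$, the right side is at most $\kappa k^4J(f)/(\mu_-^2\tau)$, as claimed.

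The entries of $W_i\nabla_if$ are derivatives of $f$ along rotations, so they are harmonic and homogeneous of degree $k$. The inequality therefore transfers to the sphere. ∎

We return to the theorem, with norms now taken in $L^2$ of the sphere. Put $n=m+1\ge2$. On the sphere, the polynomial $F$ is an orthogonal sum $\sum_{k=0}^nf_k$ of spherical harmonics. Since $n+p-2\le np/2$,
$$B_O=\sum_kk(k+p-2)\|f_k\|^2\le\frac{np}2\sum_kk\|f_k\|^2.\tag{8}$$
Let $w_i=W_i\nabla_iF$. Multiplying $\nabla F-M_ax$ by $T^T$ and minimizing over each $a_i$ gives
$$B_G\ge\mu_+^{-1}\sum_iE\big(|w_i|^2/|y_i|^2\big).\tag{9}$$

It remains to remove the denominators. Write $\nabla_S$ and $\Delta_S$ for the spherical gradient and Laplacian. We have $\Delta_S|y_i|^2=2p_i-2p|y_i|^2$ and $|\nabla_S|y_i|^2|\le2|y_i|$. Since $w_i$ has degree at most $n$, we also have $\|\nabla_Sw_i\|^2\le(n^2p/2)\|w_i\|^2$.

Set $e_i=E(|y_i|^2|w_i|^2)$. Integration by parts gives
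$$pe_i\le p_i\|w_i\|^2+2\sqrt{e_i}\,\|\nabla_Sw_i\|\le(p_i+n^2)\|w_i\|^2+pe_i/2 .$$
Thus $pe_i\le3n^2(p_i-1)\|w_i\|^2$, and the Cauchy–Schwarz inequality yields
$$E\big(|w_i|^2/|y_i|^2\big)\ge\frac{p\,\|w_i\|^2}{3n^2(p_i-1)} .$$
Rotation derivatives preserve harmonic degree, so $\|w_i\|^2=\sum_k\|W_i\nabla_if_k\|^2$. Combining (9), Lemma 3 and (8),
$$B_G\ge\frac p{3n^2\mu_+}\sum_kJ(f_k)\ge\frac{2\tau\mu_-^3}{3\mu_+\kappa n^7}B_O\ge\frac{\tau}{2\kappa^4n^7}B_O .\qquad∎$$

### 5.5. *Proof of Theorem 4*

Let $a$ attain the minimum in Lemma 1(a). Write $M=A+K$ for the corresponding matrices, scaled so that $\|A\|_{op}=1/4$. Then $\operatorname{tr}A=0$ and
$$\|A-(1-\tau)M\|_F^2=\tau^2\|A\|_F^2+(1-\tau)^2\|K\|_F^2=\tau\|A\|_F^2 .$$
Let $u(x)=(I-xx^T)Ax$. Since $U(x)$ contains both $x$ and $Mx$, (2) gives
$$E|u|^2=\frac{\|A\|_F^2}{p+2},\qquad 
E\operatorname{dist}^2\{u,U(x)\}\le\frac{\tau\|A\|_F^2}p=\Big(1+\frac2p\Big)\tau E|u|^2.\tag{10}$$
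For $0<\theta\le1$, put $H=I/2+\theta A$ and let
$$Z\sim\tfrac12N(0,I+H)+\tfrac12N(0,I-H).$$
Both component covariances are positive definite, and $X=\Sigma^{1/2}Z$ has covariance $\Sigma$.

For (b), we may take $F(x)=\frac34\{|x|^4+(x^THx)^2\}$, so that $v=3\theta(x^THx)u$. As $\theta\to0$, $v/\theta\to3u/2$ uniformly on the sphere. The claim follows from (1) and (10).

For (a), take $\theta=1$. Now $F(x)=-e^{-|x|^2/2}\cosh(x^THx/2)$, so
$$v=-s(x)u(x),\qquad s(x)=e^{-1/2}\sinh(1/4+x^TAx/2).$$
Let $s_0=e^{-1/2}\sinh(1/4)$. Since $|s-s_0|\le|x^TAx|/2$ and $|u|\le1/4$, (2) gives
$$E|(s-s_0)u|^2\le p^{-1}E|u|^2 .$$
By (10) and the triangle inequality,
$$B_G^{1/2}\le\big[s_0\{(1+2/p)\tau\}^{1/2}+p^{-1/2}\big](E|u|^2)^{1/2},\qquad 
B_O^{1/2}\ge(s_0-p^{-1/2})(E|u|^2)^{1/2}.$$
These imply $B_G\le(\tau+C_0p^{-1/2})B_O$ for large $p$. After enlarging $C_0$, the remaining values of $p$ are covered by $B_G\le B_O$.

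Finally, $s\ge e^{-1/2}\sinh(1/8)$ on the sphere, and Lemma 1 gives
$$\|A\|_F^2\ge\tfrac12\|M\|_F^2\ge\frac q{2\kappa}\|M\|_{op}^2\ge\frac q{32\kappa}.$$
With (10), this yields $B_O\ge c_0\,q/(\kappa p)$. ∎

## References

Axler, S., Bourdon, P., and Ramey, W. (2001). *Harmonic Function Theory*, 2nd edition. New York: Springer.

Beauzamy, B., Bombieri, E., Enflo, P., and Montgomery, H. L. (1990). Products of polynomials in many variables. *Journal of Number Theory* **36**, 219–245.

Bristol, E. (1966). On a new measure of interaction for multivariable process control. *IEEE Transactions on Automatic Control* **11**, 133–134.

Duan, N. and Li, K.-C. (1991). A bias bound for least squares linear regression. *Statistica Sinica* **1**, 127–136.

Eaton, M. L. (1986). A characterization of spherical distributions. *Journal of Multivariate Analysis* **20**, 272–276.

Fiedler, M. (1961). Über eine Ungleichung für positiv definite Matrizen. *Mathematische Nachrichten* **23**, 197–199.

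Goldstein, L. and Wei, X. (2019). Non-Gaussian observations in nonlinear compressed sensing via Stein discrepancies. *Information and Inference* **8**, 125–159.

Guo, Z., Li, L., Lu, W., and Li, B. (2015). Groupwise dimension reduction via envelope method. *Journal of the American Statistical Association* **110**, 1515–1527.

Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. *The Annals of Statistics* **21**, 867–889.

Hörmander, L. (1967). Hypoelliptic second order differential equations. *Acta Mathematica* **119**, 147–171.

Li, B. and Dong, Y. (2009). Dimension reduction for nonelliptically distributed predictors. *The Annals of Statistics* **37**, 1272–1298.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *The Annals of Statistics* **17**, 1009–1052.

Li, L., Li, B., and Zhu, L.-X. (2010). Groupwise dimension reduction. *Journal of the American Statistical Association* **105**, 1188–1201.

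Liu, Y., Chiaromonte, F., and Li, B. (2017). Structured ordinary least squares: A sufficient dimension reduction approach for regressions with partitioned predictors and heterogeneous units. *Biometrics* **73**, 529–539.

Steinberger, L. and Leeb, H. (2018). On conditional moments of high-dimensional random vectors given lower-dimensional projections. *Bernoulli* **24**, 565–591.
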